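# The Cost of Reusing Structural Node Embeddings for Link Prediction in Larger Test Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

This work asks how large a permutation-equivariant (structural) node embedding must be if it is computed once, stored, and used to predict links after the graph has grown by a factor $R$. We answer this for dense stochastic block models with two isomorphic blocks, with no restriction on the architecture or the link function. In the large-graph limit, any fixed accuracy in $(1/2,1)$ requires, and can be achieved with, $R^{2\log_2R+2\log_2\log_2R+O(1)}$ bits per node. When the swap of the two blocks is the only symmetry, we find the number of bits up to a factor $1+o(1)$ for all $R$ outside a set of density zero. In these models a single bit suffices if embeddings are recomputed, or if equivariance is dropped. For dot-product link functions we prove a corresponding dimension bound at every finite graph size.

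## 1 Introduction

Link prediction from node embeddings has two stages. Each node receives a vector, and a link function scores pairs of vectors. One attraction of this design is that the vectors can be stored: when a new node arrives, it is embedded and scored against the old ones.

Zhou, Kutyniok and Ribeiro [1] studied such predictors on test graphs much larger than the training graph. They proved that Lipschitz message-passing networks give *size-stable* embeddings, which converge to a function of the node's latent position. In a stochastic block model (SBM) this function agrees on isomorphic blocks, so in the limit it cannot separate within-block from across-block pairs. Convergence has since been proved for many other architectures [2, 3].

Equivariance alone does not cause this failure. In a symmetric two-block SBM, the bit "my block is the larger one" is a structural embedding, and with high probability it tells exactly which pairs share a block. But the larger block changes as nodes arrive, so the stored bit goes stale.

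This raises two questions. *Can any structural node embedding predict links and remain usable as the graph grows? If so, how large must it be?*

*Fluctuations as block names.* A structural embedding can tell isomorphic blocks apart only by accidents of the sample. We show that the useful accidents are the fluctuations of connected subgraph counts. After $R$-fold growth, a $k$-vertex count keeps correlation $R^{-k/2}$ with its old value, so about $R^k$ such counts are needed. Only about $2^{k^2/2}$ exist. Hence $k$ must be about $2\log_2R$.

**Contributions.**

1. We bound the accuracy of every $b$-bit stored structural embedding (Theorem 1) and find the exact optimum for one bit (Proposition 1).
2. We deduce a trade-off between size-stability and link prediction (Corollary 1). It extends the negative conclusion of [1] to all bounded structural embeddings, and it applies at finite growth factors.
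3. We prove a non-asymptotic dimension bound for dot-product link functions (Theorem 2).
4. We construct matching embeddings, which determines the optimal size (Theorem 3). Persistent random node features reduce it to $\Theta(R)$ bits (Proposition 2).

## 2 Preliminaries

Graphs are simple and undirected. We write $\log$ for $\log_2$, $\Phi$ for the standard normal distribution function, and $[m]=\{1,\dots,m\}$. All proofs are in the Appendix.

**Definition 1 (SBM with isomorphic blocks; after [1, Definitions 6 and 7]).** Nodes draw independent blocks $\sigma_i\in[r]$ with probabilities $p_1,\dots,p_r>0$. Node $i$ has feature $B_{\sigma_i}$. Given the blocks, the edges $A_{ij}\sim\mathrm{Ber}(S_{\sigma_i\sigma_j})$ are independent, where $S$ is symmetric with entries in $(0,1)$. No two blocks have both the same feature and the same row of $S$, since such blocks can be merged.

An *automorphism* is a permutation of $[r]$ preserving $(p,S,B)$. We assume that the swap $\tau=(1\,2)$ is an automorphism and that $S_{11}\ne S_{12}$. The model is *single-swap* if $\tau$ is its only nontrivial automorphism.

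The symmetric two-block SBM is single-swap, and so is the three-block model in the experiments of [1]. The model is fixed throughout, and constants may depend on it.

**Definition 2 (Structural node embedding [4]).** A structural node embedding assigns a value $\Theta(G)_i$ to each node of each attributed graph, with $\Theta(\pi\circ G)_{\pi(i)}=\Theta(G)_i$ for all permutations $\pi$. It may depend in any way on the model and on the size of $G$.

**Definition 3 (Link prediction from a stored embedding).** Sample $G^{\rm te}$ on $[N]$, and let $G^{\rm tr}$ be its induced subgraph on $[n]$, $n<N$. The stored embedding of an old node and the fresh embedding of a new node are
$$U=\Theta(G^{\rm tr})_1,\qquad V=\Theta(G^{\rm te})_N .$$
Let $P_+$ condition on $\sigma_1=\sigma_N=1$, and let $P_-$ condition on $\sigma_1=1,\ \sigma_N=2$. A link function $\eta(U,V)\in[0,1]$ has *accuracy*
$$\tfrac12+\tfrac12\big(E_+\eta(U,V)-E_-\eta(U,V)\big).$$
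Maximize this over all $\eta$ and all $\Theta$ for which $U$ takes at most $2^b$ values, with $V$ unrestricted. For $R>1$, let $\mathrm{acc}(b,R)$ be the upper limit of this maximum as $n\to\infty$ and $N/n\to R$. Finally, let
$$b^*(R,a)=\min\{b:\mathrm{acc}(b,R)\ge a\}.$$

The true link probability is $S_{11}$ under $P_+$ and $S_{12}$ under $P_-$. These are the two cases compared in [1, Corollary 2].

### 2.1 Patterns and the critical pattern size

**Definition 4 (Pattern).** A *pattern* $\alpha$ is a finite graph with vertex labels in $\{0,\dots,r-1\}$ and no isolated vertex labelled $0$, taken up to label-preserving isomorphism. Let $|\alpha|$ be its number of vertices and $o(\alpha)$ the number labelled $1$. The pattern is *odd* if $o(\alpha)$ is odd. Let $\overline M_k$ count the odd patterns with $k$ vertices, and let $M_k$ count the connected ones.

The labels will index an orthonormal basis of functions of the block. Label $1$ indexes the only basis function that changes sign under $\tau$.

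**Definition 5 (Critical size).** Put $K(R)=\min\{k\ge1:M_k\ge R^k\}$. With $K=K(R)$, call $R$ *regular* if
$$M_{K-1}\le R^{K-1}/K\qquad\text{and}\qquad M_K\ge KR^K .$$

**Lemma 1.**

(a) As $R\to\infty$, $K(R)=2\log R+2\log\log R+O(1)$.

(b) The irregular values of $R$ have density zero in $(1,\infty)$.

(c) $\sum_{k\le K(R)-2}\overline M_kR^{-k}\to0$ as $R\to\infty$. Along regular $R$, the same holds for the sum over $k\le K(R)-1$.

## 3 Stored structural node embeddings and their limits

### 3.1 The hardness of link prediction after the graph grows

**Theorem 1 (Accuracy of any stored embedding).** For all $R>1$ and all integers $b\ge0$ and $K\ge1$,
$$\mathrm{acc}(b,R)\le\Phi\left(\sqrt{\sum_{k<K}\frac{M_k}{R^k-1}+\frac{1+2b\ln2}{R^K-1}}\right).$$
The same bound holds if the $b$-bit restriction is placed on $V$ instead of $U$.

The sum bounds what small patterns can contribute, however many bits are spent on them. The last term bounds what $b$ bits can extract from all larger patterns. For one bit we have an exact answer.

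**Proposition 1 (Arcsine law).** For all $R>1$,
$$\mathrm{acc}(1,R)\le\tfrac12+\tfrac1\pi\arcsin R^{-1/2}.$$
In a single-swap model, equality is attained by the bit "my block is the larger of the two isomorphic blocks".

### 3.2 Embeddings that predict links must drift

Theorem 1 also constrains the usual setting, in which both embeddings are computed on the test graph.

**Corollary 1.** Let $\Theta$ be a structural embedding with values in $[-1,1]^D$. Let $\eta$ take values in $[0,1]$ and be $\Lambda$-Lipschitz in its first argument for $\|\cdot\|_\infty$. With limits as in Definition 3, put
$$\mathrm{gap}=\limsup\big|(E_+-E_-)\,\eta(\Theta(G^{\rm te})_1,\Theta(G^{\rm te})_N)\big|,$$
$$\mathrm{drift}(R)=\limsup\,(E_++E_-)\,\|\Theta(G^{\rm te})_1-\Theta(G^{\rm tr})_1\|_\infty .$$
Then for every integer $q\ge1$,
$$\mathrm{gap}\le\Lambda\,\mathrm{drift}(R)+2^{1-q}\Lambda+2\,\mathrm{acc}(qD,R)-1 .$$

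For the networks of [1] the drift is zero, and letting $R\to\infty$ gives zero gap.

More generally, fix $\Lambda$ and a gap $\gamma>0$, and choose $q$ with $2^{1-q}\Lambda\le\gamma/4$. Theorem 1 and Lemma 1 give $\mathrm{drift}(R)\ge\gamma/(2\Lambda)$ whenever $R$ is large and $qD\le R^{K(R)-2}$. So as $D\to\infty$, growth by a factor $2^{(1+o(1))\sqrt{(\log D)/2}}$ already forces a constant drift.

### 3.3 A non-asymptotic bound for dot products

The next result allows real embeddings of unlimited precision and takes no limit.

**Theorem 2 (Dimension of dot-product embeddings).** Let $1\le n<N$ and $R=(N-1)/n$, and let $\Theta$ be a structural embedding into $\mathbb R^D$. Let $\tilde U$ have the law of $U$ given $\sigma_1=1$, and let $\tilde V$ independently have the law of $V$ given $\sigma_N=1$. Put $\nu^2=E\langle\tilde U,\tilde V\rangle^2$. Then for every $K\ge1$,
$$\big(E_+\langle U,V\rangle-E_-\langle U,V\rangle\big)^2\le\frac{2\nu^2}{p_1}\left(\sum_{k<K}\frac{\overline M_k}{R^k}+\frac D{R^K}\right).$$

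Here $\nu$ is the typical score between nodes of unrelated graphs. For large regular $R$, a score gap of order $\nu$ therefore needs $D=\Omega(R^{K(R)})$, whatever the value of $n$. In particular, this applies when all scores lie in $[0,1]$ and have the correct means $S_{11}$ and $S_{12}$. In single-swap models, $D=\lceil R^{K(R)}\rceil$ does give a gap of order $\nu$ as $n\to\infty$ (Appendix D).

## 4 Optimal stored embeddings and their size

We now state the main result.

**Theorem 3 (Optimal number of bits).** Fix $a\in(1/2,1)$.

(a) For every model in Definition 1, as $R\to\infty$,
$$b^*(R,a)=R^{\,2\log R+2\log\log R+O(1)} .$$
The upper bound uses the same $\pm1$-valued embedding on both graphs and a thresholded dot product.

(b) For every single-swap model, as $R\to\infty$ through regular values,
$$b^*(R,a)=(1+o(1))\,\frac{\Phi^{-1}(a)^2}{2\ln2}\,R^{K(R)} .$$

The exponent $K(R)$ is a staircase. It rises by one at each threshold $M_k^{1/k}$, and the ratio of consecutive thresholds tends to $\sqrt2$. The formula in (b) depends on the model only through the number of blocks, so making the communities more pronounced does not help.

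**Implications for positional information.** In a single-swap model, take the lowest-indexed node of blocks 1 and 2 as an anchor. By Lemma 5 in the Appendix, the non-equivariant bit "I share the anchor's block" has accuracy tending to one for every $R$. Random node features, kept as the graph grows, lie between this and Theorem 3.

**Proposition 2 (General graphons and random features).**

(a) Consider any graphon model with i.i.d. latent positions $X_i$, edge probabilities $W(X_i,X_j)$ and features $f(X_i)$. Let $\tau$ be a measure-preserving bijection that preserves $W$ and $f$. If $V$ takes at most $2^b$ values, then the laws of $(X_1,\dots,X_n,G^{\rm tr},V)$ given $X_N=x$ and given $X_N=\tau x$ have total variation distance at most
$$\sqrt{2b\ln2\,/\,\lfloor(N-1)/n\rfloor}.$$

(b) Give each node of a single-swap model an extra independent $\mathrm{Uniform}[0,1]$ feature, the same in both graphs. If both embeddings have $b$ bits, then the least $b$ with limiting accuracy at least $a\in(1/2,1)$ is $\Theta(R)$.

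## 5 Further Related Work

*Limits of structural embeddings.* Srinivasan and Ribeiro [4] identified the obstruction caused by isomorphic nodes. The results in [1, 2, 3] prove convergence for particular families of architectures. Keriven and Viegas [5] use such convergence to study node-level generalization, and show that a predictor's risk can transfer across sizes without it. Chung, Saberi and Austern [6] give link prediction guarantees on graphons when all embeddings are computed on one graph. Embedding stability on evolving graphs [7] and backward compatibility [8] have been pursued as design goals. We know of no earlier lower bound on the embedding size that reuse requires.

*Subgraph counts.* The orthogonal expansion and Gaussian limit that we use are due to Janson and Nowicki [9]; see also [10, 11]. We reprove the case we need. Subgraph counts were used to test graph correlation by Barak et al. [12] and by Mao, Wu, Xu and Yu [13]. The threshold in [13] also balances the number of patterns against the decay of their correlations. Huang and Yang [14] study correlation detection from induced subgraphs. In these works the test sees both observed graphs in full, whereas our link function sees a short equivariant summary.

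*Correlation under communication constraints.* The maximal correlation $\sqrt{n/N}$ of nested sums is due to Dembo, Kagan and Shepp [15]. Our proof of Proposition 1 follows the plan of Majority is Stablest [16]: pass to Gaussian space and apply Borell's inequality [17]. Here equivariance replaces the low-influence hypothesis.

Sending the index of a maximum is the scheme of Hadar and Shayevitz [18]. Hadar, Liu, Polyanskiy and Shayevitz [19] proved its constant $1/(2\ln2)$ optimal for estimation, and Sahasranand and Tyagi [20] treat testing. Those works have an unlimited supply of equally correlated samples. Here the supply at each correlation is finite, and this produces the exponent $K(R)$.

## 6 Numerical Evaluation

We evaluate the bounds at $R=10$, the growth factor in the SBM experiments of [1]. The numbers $c_k$ of connected unlabelled graphs on $k=1,\dots,9$ vertices are $1,1,2,6,21,112,853,11117,261080$ [21]. Since $M_k\le c_k(r^k-(r-2)^k)/2$, Proposition 1 and Theorem 1 give the following.

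| Single-swap model | Best accuracy with one bit | $K$ used | $\sum_{k<K}M_k/(10^k-1)$ | Accuracy with many bits |
|---|---|---|---|---|
| Two blocks | $60.2\%$ | 10 | $<0.238$ | $<70\%$ with $10^8$ bits |
| Three blocks | $60.2\%$ | 8 | $<0.362$ | $<74\%$ with $10^6$ bits |

These figures concern the limit $n\to\infty$. They are not measurements at a particular graph size.

## 7 Conclusions

Structural node embeddings can predict links between isomorphic blocks, but keeping them usable through $R$-fold growth costs $R^{(2+o(1))\log R}$ bits per node. The cost comes from equivariance, so no choice of architecture avoids it.

Theorems 1 and 3 send $n$ to infinity first and give no rate in $n$. Theorem 2 and Proposition 2(a) hold at all sizes. We leave open the finite-size problem for general link functions, the sharp constant at irregular $R$ or with further symmetries, and sparse graphs.

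## References

[1] Y. Zhou, G. Kutyniok, B. Ribeiro. OOD link prediction generalization capabilities of message-passing GNNs in larger test graphs. NeurIPS, 2022. arXiv:2205.15117.

[2] M. Cordonnier, N. Keriven, N. Tremblay, S. Vaiter. Convergence of message-passing graph neural networks with generic aggregation on large random graphs. JMLR, 2024.

[3] S. Adam-Day, M. Benedikt, İ. İ. Ceylan, B. Finkelshtein. Almost surely asymptotically constant graph neural networks. NeurIPS, 2024.

[4] B. Srinivasan, B. Ribeiro. On the equivalence between positional node embeddings and structural graph representations. ICLR, 2020.

[5] N. Keriven, Y. Viegas. A theory of inductive node-level generalization from a single large graph. arXiv:2611.30937.

[6] A. Chung, A. Saberi, M. Austern. Statistical guarantees for link prediction using graph neural networks. arXiv:2402.02692.

[7] P. Goyal, N. Kamra, X. He, Y. Liu. DynGEM: Deep embedding method for dynamic graphs. arXiv:1805.11273.

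[8] W. Hu, R. Bansal, K. Cao, N. Rao, K. Subbian, J. Leskovec. Learning backward compatible embeddings. KDD, 2022.

[9] S. Janson, K. Nowicki. The asymptotic distributions of generalized U-statistics with applications to random graphs. Probab. Theory Related Fields, 1991.

[10] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[11] G. Kaur, A. Röllin. Higher-order fluctuations in dense random graph models. arXiv:2006.15805.

[12] B. Barak, C.-N. Chou, Z. Lei, T. Schramm, Y. Sheng. (Nearly) efficient algorithms for the graph matching problem on correlated random graphs. NeurIPS, 2019.

[13] C. Mao, Y. Wu, J. Xu, S. H. Yu. Testing network correlation efficiently via counting trees. arXiv:2110.11816.

[14] D. Huang, P. Yang. Sample complexity of correlation detection in Erdős–Rényi graphs. arXiv:2601.13966.

[15] A. Dembo, A. Kagan, L. A. Shepp. Remarks on the maximum correlation coefficient. Bernoulli, 2001.

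[16] E. Mossel, R. O'Donnell, K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. Ann. of Math., 2010.

[17] C. Borell. Geometric bounds on the Ornstein–Uhlenbeck velocity process. Z. Wahrsch. Verw. Gebiete, 1985.

[18] U. Hadar, O. Shayevitz. Distributed estimation of Gaussian correlations. arXiv:1805.12472.

[19] U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. STOC, 2019.

[20] K. R. Sahasranand, H. Tyagi. Communication complexity of distributed high dimensional correlation testing. arXiv:2005.10571.

[21] F. Harary, E. M. Palmer. *Graphical Enumeration*. Academic Press, 1973.

[22] E. Mossel, J. Neeman. Robust optimality of Gaussian noise stability. J. Eur. Math. Soc., 2015.

# Appendix

Appendix A counts patterns. Appendix B reduces the task to a Gaussian problem. Appendix C proves the hardness results, Appendix D gives the constructions, and Appendix E proves Proposition 2.

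## A Proof of Lemma 1

The number of unlabelled graphs on $k$ vertices is $(1+o(1))2^{\binom k2}/k!$, and almost all graphs on $[k]$ are connected [21, Chapter 9]. Exactly $(r^k-(r-2)^k)/2$ labellings of $[k]$ use label $1$ an odd number of times.

For an upper bound on $\overline M_k$, label one representative of each unlabelled graph in all odd ways. For a lower bound on $M_k$, count the oddly labelled connected graphs on $[k]$ and divide by $k!$. This gives
$$M_k\sim\overline M_k\sim 2^{\binom k2-1}r^k/k!,\qquad\text{and likewise}\qquad c_k\sim2^{\binom k2}/k!. \tag{1}$$
Put $R_k=M_k^{1/k}$. By Stirling's formula,
$$\log R_k=\tfrac{k-1}2+\log(er/k)+o(1),$$
so $R_{k+1}/R_k\to\sqrt2$. Since $R_{K-1}<R\le R_K$ for $K=K(R)$, part (a) follows.

An irregular $R$ lies in $(R_{K-1},K^{1/(K-1)}R_{K-1})$ or in $(K^{-1/K}R_K,R_K]$. These intervals have length $o(R_K)$, and $R_K$ grows geometrically. This proves (b).

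For large $R$ we have $R>R_{K-1}\ge\frac43\max_{k\le K-2}R_k$. Hence $M_kR^{-k}\le(3/4)^k$ for $k\le K-2$. Each fixed term tends to zero, so the sum does too. For regular $R$, the term $k=K-1$ is at most $1/K$. Since $\overline M_k=O(M_k)$, part (c) follows. ∎

## B Reduction to a Gaussian problem

### B.1 An orthonormal basis

Let $\omega_m$ consist of the blocks and edges on $[m]$. Let $\tau\omega_m$ be obtained by exchanging the block names 1 and 2. This operation preserves both the law of $\omega_m$ and the observed attributed graph.

Choose an orthonormal basis $\chi_0,\dots,\chi_{r-1}$ of $L^2([r],p)$ with
$$\chi_0=1,\qquad\chi_1=(\mathbf 1_{\{1\}}-\mathbf 1_{\{2\}})/\sqrt{2p_1}.$$
Each $\chi_\ell$ with $\ell\neq1$ is orthogonal to $\chi_1$, and hence $\tau$-invariant. Put
$$\xi_{ij}=\frac{A_{ij}-S_{\sigma_i\sigma_j}}{\sqrt{S_{\sigma_i\sigma_j}(1-S_{\sigma_i\sigma_j})}}.$$
Given the blocks, these variables are independent with mean 0 and variance 1.

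For a copy $P$ of a pattern in $[m]$, with labels $\ell(v)$, put
$$\chi_P=\prod_{v\in V(P)}\chi_{\ell(v)}(\sigma_v)\prod_{e\in E(P)}\xi_e.$$
We include the empty pattern. The $\chi_P$ are orthonormal and there are $r^m2^{\binom m2}$ of them, so they form a basis of the functions of $\omega_m$.

Write $(m)_k=m(m-1)\cdots(m-k+1)$. A pattern $\alpha$ has $(m)_{|\alpha|}/\mathrm{aut}(\alpha)$ copies in $[m]$. Define
$$Y^{(m)}_\alpha=\Big(\frac{\mathrm{aut}(\alpha)}{(m)_{|\alpha|}}\Big)^{1/2}\sum_{P\text{ a copy of }\alpha}\chi_P .$$
The $Y_\alpha^{(m)}$ with $|\alpha|\le m$ form an orthonormal basis of the permutation-invariant functions of $\omega_m$. Conditioning on $\omega_n$ kills each $\chi_P$ that is not supported in $[n]$. Hence, for $|\alpha|\le n\le m$,
$$E[Y_\alpha^{(m)}\mid\omega_n]=s_\alpha Y_\alpha^{(n)},\qquad s_\alpha^2=\frac{(n)_{|\alpha|}}{(m)_{|\alpha|}}\le\Big(\frac nm\Big)^{|\alpha|}. \tag{2}$$
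For $|\alpha|>n$ the conditional expectation is zero. Also $Y_\alpha^{(m)}\circ\tau=(-1)^{o(\alpha)}Y_\alpha^{(m)}$.

Let $Z=(Z_H)$ be independent standard normals indexed by the nonempty connected patterns $H$, and write $Y^{(m)}=(Y_H^{(m)})_H$. If $\alpha$ has $\alpha_H$ components of type $H$, put
$$h_\alpha(Z)=\prod_H\mathrm{He}_{\alpha_H}(Z_H)/\sqrt{\alpha_H!},$$
where $\mathrm{He}_j$ is the monic Hermite polynomial of degree $j$. The $h_\alpha$ form an orthonormal basis of $L^2(Z)$.

**Lemma 2 (cf. [9, 10]).** As $m\to\infty$, $(Y_\alpha^{(m)})_\alpha$ converges to $(h_\alpha(Z))_\alpha$ in finite-dimensional distributions.

*Proof.* Write $Y_\alpha^{(m)}$ as $((m)_{|\alpha|}\mathrm{aut}(\alpha))^{-1/2}$ times a sum over injections of $\alpha$ into $[m]$. Expand $E\prod_{j}Y^{(m)}_{\alpha^j}$ for a finite list of patterns, and put $t=\sum_j|\alpha^j|$.

A term vanishes if some edge is used exactly once. It also vanishes if some vertex is used exactly once, because that vertex either meets an edge used once or is isolated with a nonzero label. Terms are uniformly bounded. Those using every vertex at least twice, and some vertex at least three times, number $O(m^{(t-1)/2})$. They are negligible against the normalization, which has order $m^{-t/2}$.

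In the remaining terms every vertex and every edge is used exactly twice. The two factors sharing a vertex then share all edges at that vertex. By connectivity they share a whole component. Such a term has expectation 1 if the labels agree at every vertex, and 0 otherwise.

So the contributing terms correspond to pairings of components of equal type from different factors. Each pairing gives $(1+o(1))m^{t/2}\prod_{\text{pairs}}\mathrm{aut}(H)$ terms. Since $\mathrm{aut}(\alpha)=\prod_H\alpha_H!\,\mathrm{aut}(H)^{\alpha_H}$, the moment tends to the number of pairings divided by $\prod_{j,H}(\alpha^j_H!)^{1/2}$. By Wick's formula, this is $E\prod_jh_{\alpha^j}(Z)$.

The method of moments now gives $Y^{(m)}\to Z$ in law. Convergence of all joint moments also gives $Y^{(m)}_\alpha-h_\alpha(Y^{(m)})\to0$ in $L^2$, which finishes the proof. ∎

### B.2 The limiting law of two embeddings

Let $Z'$ be an independent copy of $Z$. For $\varepsilon=\pm1$ define
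$$Z^\varepsilon_H=\varepsilon^{o(H)}\theta_HZ_H+\sqrt{1-\theta_H^2}\,Z'_H,\qquad\theta_H=R^{-|H|/2}.$$

**Lemma 3.** Let $n\to\infty$ and $N/n\to R>1$. Let $U$ and $V$ be structural embeddings with values in fixed finite sets.

(a) Every subsequence has a further subsequence along which
$$P_\varepsilon(U=u,V=v)\to E[f_u(Z)\,g_v(Z^\varepsilon)]\quad\text{for all }u,v,\varepsilon,$$
for some functions $f_u,g_v\ge0$ with $\sum_uf_u=\sum_vg_v=1$.

(b) Let $\varphi$ and $\psi$ be finite-valued, almost everywhere continuous functions of finitely many coordinates. Suppose that
$$P(U\ne\varphi(Y^{(n)})\mid\sigma_1=1)\to0,\qquad P(V\ne\psi(Y^{(N)})\mid\sigma_N=1)\to0.$$
Then under $P_\varepsilon$, $(U,V)$ converges in law to $(\varphi(Z),\psi(Z^\varepsilon))$.

*Proof.* Put $m=N-1$ and define
$$F_u(\omega_n)=\frac1{np_1}\sum_{i\le n}\mathbf 1\{\sigma_i=1,\ \Theta(G^{\rm tr})_i=u\},\qquad\Gamma_v(\omega_m)=P(V=v\mid\omega_m,\sigma_N=1).$$
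By equivariance, both functions are permutation-invariant. By the swap symmetry, $P(V=v\mid\omega_m,\sigma_N=2)=\Gamma_v(\tau\omega_m)$. Exchangeability of the old nodes gives
$$P_+(U=u,V=v)=E[F_u\Gamma_v],\qquad P_-(U=u,V=v)=E[F_u\,(\Gamma_v\circ\tau)].$$
Write hats for coefficients in the bases $Y_\alpha$. By (2),
$$P_\varepsilon(U=u,V=v)=\sum_{|\alpha|\le n}\varepsilon^{o(\alpha)}s_\alpha\hat F_u(\alpha)\hat\Gamma_v(\alpha). \tag{3}$$

(a) We have $0\le F_u\le1/p_1$, and $\sum_uF_u\to1$ in probability. By tightness and Lemma 2, along a subsequence the family $((Y_\alpha^{(n)})_\alpha,(F_u)_u)$ converges in law to some $((h_\alpha(Z))_\alpha,(F_u^\infty)_u)$. Put $f_u(Z)=E[F^\infty_u\mid Z]$. Then $f_u\ge0$ and $\sum_uf_u=1$.

The products $F_uY_\alpha^{(n)}$ are bounded in $L^2$, and so are uniformly integrable. Hence $\hat F_u(\alpha)\to E[f_uh_\alpha]$. Construct $g_v$ from $\Gamma_v$ in the same way.

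By Cauchy–Schwarz, the terms of (3) with $|\alpha|>k$ total at most $(n/m)^{k/2}/p_1$ in absolute value. Only finitely many patterns have $|\alpha|\le k$. So (3) converges to
$$\sum_\alpha\varepsilon^{o(\alpha)}R^{-|\alpha|/2}E[f_uh_\alpha]\,E[g_vh_\alpha].$$
Mehler's formula gives $E[h_\alpha(Z^\varepsilon)\mid Z]=\varepsilon^{o(\alpha)}R^{-|\alpha|/2}h_\alpha(Z)$, so this sum equals $E[f_u(Z)g_v(Z^\varepsilon)]$.

(b) The first hypothesis and exchangeability give $F_u-\mathbf 1\{\varphi(Y^{(n)})=u\}\to0$ in $L^1$. By (2), $Y_H^{(N)}-Y_H^{(m)}\to0$ in $L^2$. With Lemma 2 and almost everywhere continuity, this gives $\psi(Y^{(N)})=\psi(Y^{(m)})$ with probability tending to one. Hence $\Gamma_v-\mathbf 1\{\psi(Y^{(m)})=v\}\to0$ in $L^1$. Every subsequential limit in (a) therefore has $f_u=\mathbf 1\{\varphi=u\}$ and $g_v=\mathbf 1\{\psi=v\}$. ∎

### B.3 Borell's inequality

We use Borell's theorem in its two-set form [17, 22]. Let $X,X'$ be standard Gaussian vectors in $\mathbb R^d$ whose coordinate pairs are independent and jointly Gaussian with correlation $\theta\in(0,1)$. Among sets $C,C'$ of given Gaussian measures, $P(X\in C,X'\in C')$ is maximized by half-spaces with the same outer normal.

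**Lemma 4.** Let $X,X'$ be as above, except that the coordinate correlations $\theta_i$ may be any numbers in $[-\theta,\theta]$. Let $f,g:\mathbb R^d\to[0,1]$ have Gaussian means $\Phi(x)$ and $\Phi(y)$. Then
$$E[f(X)g(X')]\le P(\zeta>-x,\ \zeta'>-y),$$
where $\zeta,\zeta'$ are jointly Gaussian standard normals with correlation $\theta$.

*Proof.* Generate $X'$ in two steps. First take a $\theta$-correlated copy $X''$ of $X$, and then a copy of $X''$ with correlations $\theta_i/\theta$. Replacing $g$ by $E[g(X')\mid X'']$ preserves its range and mean. So we may assume that all $\theta_i=\theta$.

Add two coordinates $w_1,w_2$, and apply Borell's theorem to the sets $\{\Phi(w_1)\le f\}$ and $\{\Phi(w_2)\le g\}$. ∎

## C Proofs of the hardness results

### C.1 Proof of Theorem 1

Accuracy is affine in $\eta$, so we may take $\eta$ to be $\{0,1\}$-valued. Replace $V$ by the table $(\eta(u,V))_u$. This is a structural embedding with at most $2^{2^b}$ values, and the link function no longer depends on $n$. By Lemma 3(a), it suffices to bound
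$$\frac12\sum_uE\big[f_u(Z)\big(\psi_u(Z^+)+1-\psi_u(Z^-)\big)\big],\qquad\psi_u=\sum_v\eta(u,v)g_v\in[0,1]. \tag{4}$$
By martingale convergence, we may assume that all these functions depend on finitely many coordinates.

*Conditioning.* Split the coordinates into three sets: the even patterns $\mathcal E$, the odd patterns $\mathcal L$ with fewer than $K$ vertices, and the remaining odd patterns $\mathcal H$. Put $\theta=R^{-K/2}$. Condition on $(Z_{\mathcal E},Z^\varepsilon_{\mathcal E},Z_{\mathcal L})$, which does not depend on $\varepsilon$.

Let $\mu_u$ be the mean of $f_u$ over the $\mathcal H$-coordinates, so that $\sum_u\mu_u=1$. Fix $u$ with $\mu_u>0$. Let $T_u$ be a standard normal conditioned to exceed $t_u=-\Phi^{-1}(\mu_u)$, and let $\zeta$ be an independent standard normal. For each value $y$ of $Z_{\mathcal L}^\varepsilon$, write the mean of $\psi_u$ over the $\mathcal H$-coordinates as $\Phi(x(y))$.

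*Large patterns.* The $\mathcal H$-coordinates are independent of $Z^\varepsilon_{\mathcal L}$ and have correlations in $[-\theta,\theta]$. Lemma 4 gives
$$E[f_u(Z)\psi_u(Z^+)\mid Z^+_{\mathcal L}=y]\le\mu_u\,P\big(\theta T_u+\sqrt{1-\theta^2}\,\zeta>-x(y)\big),$$
$$E[f_u(Z)(1-\psi_u(Z^-))\mid Z^-_{\mathcal L}=y]\le\mu_u\,P\big({-\theta T_u}+\sqrt{1-\theta^2}\,\zeta<-x(y)\big).$$
So, conditionally, the $u$-th term of (4) is at most $\mu_u$ times the accuracy of a test of $\varepsilon$ based on
$$\big(Z^\varepsilon_{\mathcal L},\ \varepsilon\theta T_u+\sqrt{1-\theta^2}\,\zeta\big).$$
Given $T_u$, this vector is Gaussian. Its covariance does not depend on $\varepsilon$, and its mean is $\varepsilon$ times a fixed vector. The likelihood ratio test is optimal and has accuracy $\Phi(\sqrt{Q_u})$, where
$$Q_u=\sum_{H\in\mathcal L}\frac{Z_H^2}{R^{|H|}-1}+\frac{T_u^2}{R^K-1}.$$
The function $q\mapsto\Phi(\sqrt q)$ is concave. Removing the conditioning and applying Jensen's inequality, we find that (4) is at most
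$$\Phi\Big(\sqrt{E\textstyle\sum_u\mu_uQ_u}\Big).$$

*The bit budget.* Let $\kappa=ET_u\ge\max(t_u,0)$. Integration by parts gives $ET_u^2=1+t_u\kappa\le1+\kappa^2$, where $t_u\kappa$ is read as $0$ if $\mu_u=1$. By Jensen's inequality,
$$e^{\kappa^2}\le Ee^{\kappa T_u}\le e^{\kappa^2/2}/\mu_u.$$
Thus $\kappa^2\le2\ln(1/\mu_u)$, and
$$\sum_u\mu_uET_u^2\le1+2\sum_u\mu_u\ln(1/\mu_u)\le1+2b\ln2 .$$
Since $EZ_H^2=1$, the bound follows.

If the restriction is on $V$, replace $U$ by its table of decisions instead. The pair $(Z,Z^\varepsilon)$ is exchangeable, so the same argument applies. ∎

### C.2 Proof of the bound in Proposition 1

Let $\tau$ act on $Z$ by negating the odd coordinates. Then $(Z,Z^-)$ has the law of $(\tau Z,Z^+)$. For $u\in\{0,1\}$ we have $f_0=1-f_1$, so (4) equals
$$\tfrac12+\tfrac12E[f(Z)g(Z^+)],\qquad f=f_1-f_1\circ\tau,\quad g=\psi_1-\psi_0 .$$
The function $f$ changes sign under $\tau$, and $(\tau Z,\tau Z^+)$ has the law of $(Z,Z^+)$. So we may replace $g$ by $(g-g\circ\tau)/2$.

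Now $f$ and $g$ take values in $[-1,1]$ and have mean zero. Apply Lemma 4 to $(1+f)/2$ and $(1+g)/2$ with $\theta=R^{-1/2}$. Since $P(\zeta>0,\zeta'>0)=\frac14+\frac1{2\pi}\arcsin\theta$, we obtain
$$E[f(Z)g(Z^+)]\le\tfrac2\pi\arcsin\theta.$$
Attainment is proved in Appendix D. ∎

### C.3 Proof of Corollary 1

Replacing $\Theta(G^{\rm te})_1$ by $\Theta(G^{\rm tr})_1$ changes the gap by at most $\Lambda\,\mathrm{drift}(R)$. Next, round each coordinate of $\Theta(G^{\rm tr})_1$ to the midpoint of one of $2^q$ equal subintervals of $[-1,1]$. This changes each of the two expectations by at most $2^{-q}\Lambda$.

The rounded embedding is structural and has $qD$ bits. Definition 3, applied to $\eta$ and to $1-\eta$, bounds the remaining gap by $2\,\mathrm{acc}(qD,R)-1$. ∎

### C.4 Proof of Theorem 2

Define the $\mathbb R^D$-valued invariant functions
$$F=\frac1{np_1}\sum_{i\le n}\mathbf 1\{\sigma_i=1\}\Theta(G^{\rm tr})_i,\qquad\Gamma=E[V\mid\omega_{N-1},\sigma_N=1].$$
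For odd patterns with at most $n$ vertices, put $C_{\alpha\beta}=\langle\hat F(\alpha),\hat\Gamma(\beta)\rangle$. The matrix $C$ has rank at most $D$. The computation leading to (3) gives
$$\Delta:=E_+\langle U,V\rangle-E_-\langle U,V\rangle=2\sum_\alpha s_\alpha C_{\alpha\alpha}.$$

For odd $\alpha$, exchangeability and the swap symmetry give
$$\hat F(\alpha)=p_1^{-1}E[\mathbf 1\{\sigma_1=1\}UY^{(n)}_\alpha]=(2p_1)^{-1/2}E[\chi_1(\sigma_1)UY^{(n)}_\alpha].$$
By Bessel's and Jensen's inequalities, every $w\in\mathbb R^D$ satisfies
$$\sum_{\alpha\text{ odd}}\langle\hat F(\alpha),w\rangle^2\le\frac{E\langle\tilde U,w\rangle^2}{2p_1},\qquad\sum_\beta\langle w,\hat\Gamma(\beta)\rangle^2\le E\langle w,\tilde V\rangle^2 .$$
Applying these in turn yields $\|C\|_F^2\le\nu^2/(2p_1)$.

Let $\Pi$ be the orthogonal projection onto the column space of $C$, and let $\Sigma=\mathrm{diag}(s_\alpha)$. Then
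$$\Delta^2=4\,\big(\mathrm{tr}(\Sigma\Pi C)\big)^2\le4\|C\|_F^2\sum_\alpha s_\alpha^2\Pi_{\alpha\alpha}.$$
Finally, $0\le\Pi_{\alpha\alpha}\le1$, $\mathrm{tr}\,\Pi\le D$, and $s_\alpha^2\le R^{-|\alpha|}$. So the last sum is at most $\sum_{k<K}\overline M_kR^{-k}+DR^{-K}$. ∎

## D Constructions and proof of Theorem 3

### D.1 Preparation

We need a standard recovery fact in equivariant form.

**Lemma 5.** There is an equivariant procedure that returns the partition into blocks with probability tending to one. In a single-swap model, there is also an equivariant procedure that takes a graph and a root $i$ and, given $\sigma_i=1$, returns $\sigma$ with probability tending to one.

*Proof.* Put $C=S\,\mathrm{diag}(p)\,S$. On $m$ nodes, Hoeffding's inequality and a union bound give
$$|(A^2)_{iw}/m-C_{\sigma_i\sigma_w}|\le m^{-1/4}\quad\text{for all }i\ne w,$$
with probability tending to one. Since
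$$(e_c-e_d)^\top C(e_c-e_d)=\sum_jp_j(S_{cj}-S_{dj})^2,$$
two rows of $C$ agree exactly when the same rows of $S$ agree.

Group $i$ with $j$ when their features agree and $\max_{w\ne i,j}|(A^2)_{iw}-(A^2)_{jw}|<\delta m$. For a small fixed $\delta$, this gives the block partition with probability tending to one.

The empirical block frequencies and edge densities converge to $p$ and $S$. So, with probability tending to one, the namings of the classes that match $(p,S,B)$ within a small fixed tolerance are exactly the true naming composed with automorphisms. In a single-swap model there are two such namings. Choose the one that calls the root's class 1. If any step fails, return a default value. ∎

Thus, in a single-swap model, a root in block 1 can compute any fixed finite set of the $Y_H$. Every pair $\varphi,\psi$ in Lemma 3(b) is therefore realized by structural embeddings. We also use the fact that the signs of two jointly Gaussian standard normals with correlation $\theta$ have correlation $\frac2\pi\arcsin\theta$.

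*Attainment in Proposition 1.* Let $H$ be the single vertex labelled 1. Then $Y_H$ is proportional to the difference between the sizes of blocks 1 and 2. Take $\varphi=\psi=\operatorname{sign}Z_H$, and let $\eta$ test equality. The limiting accuracy is $\frac12+\frac1\pi\arcsin R^{-1/2}$. ∎

*Tightness of Theorem 2.* Let $K=K(R)$. On both graphs, use the signs of $Y_H$ for $D=\lceil R^K\rceil\le M_K$ odd connected patterns of size $K$. Then $\nu^2\to D$ and $\Delta\to\frac4\pi D\arcsin R^{-K/2}$. Hence $\lim\Delta/\nu\ge4/\pi$. ∎

### D.2 Proof of Theorem 3(a)

Put $z=\Phi^{-1}(a)>0$. Theorem 1 with $K(R)-1$ in place of $K$, together with Lemma 1(c), gives
$$b^*(R,a)\ge(1-o(1))\frac{z^2}{2\ln2}R^{K(R)-1}.$$

For the upper bound, let $J$ be a connected unlabelled graph on $k\ge2$ vertices, and let $c\in\{1,2\}$. Define
$$Y^{(m)}_{J,c}=\Big(\frac{\mathrm{aut}(J)}{(m)_k}\Big)^{1/2}\sum_{P\text{ a copy of }J}\ \prod_{v\in V(P)}\frac{\mathbf 1\{\sigma_v=c\}}{\sqrt{p_1}}\prod_{e\in E(P)}\xi_e .$$
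These variables are orthonormal as $(J,c)$ varies. Expanding the indicators in the basis $\chi_\ell$ gives $Y^{(m)}_{J,c}=\langle w_{J,c},Y^{(m)}\rangle$. The vectors $w_{J,c}$ are orthonormal, do not depend on $m$, and are supported on connected patterns of size $k$. Negating the odd coordinates exchanges $w_{J,1}$ and $w_{J,2}$.

A node of block $c$ can compute $Y_{J,c}$ from its own class in the partition, using only $p_1$ and $S_{11}=S_{22}$. This needs only the first part of Lemma 5. Let the embedding consist of the signs of these statistics for $b$ different graphs $J$.

Put $\theta=R^{-k/2}$. The pairs $(\langle w_{J,1},Z\rangle,\langle w_{J,1},Z^\varepsilon\rangle)$ are independent across $J$. Their correlation is $\theta$ for $\varepsilon=+1$ and $0$ for $\varepsilon=-1$. By Lemma 3(b), $\langle U,V\rangle$ converges in law to a sum of $b$ independent signs. Each sign has mean at least $2\theta/\pi$ under $P_+$ and mean $0$ under $P_-$.

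Threshold the sum at $b\theta/\pi$. By Hoeffding's inequality, both error probabilities are at most $\exp(-b\theta^2/(2\pi^2))$. So $b=\lceil C_aR^k\rceil$ suffices for a constant $C_a$, provided that $c_k\ge b$.

By (1), $c_k^{1/k}\sim R_k/r$, and $R_{k+1}/R_k\to\sqrt2$. Hence some $k=K(R)+O(1)$ satisfies $c_k\ge(2R)^k\ge b$ for large $R$. Therefore $b^*(R,a)=R^{K(R)+O(1)}$, and Lemma 1(a) finishes the proof. ∎

### D.3 Proof of Theorem 3(b)

Let $K=K(R)$ and $\theta=R^{-K/2}$. The lower bound follows from Theorem 1 and the regular case of Lemma 1(c).

For the upper bound we apply the scheme of [18] in groups. Fix $\beta>z^2/(2\ln2)$. Let $\lambda_q$ be the expected maximum of $2^q$ independent standard normals. Since $\lambda_q^2\sim2q\ln2$, we can fix $q$ with $\beta\lambda_q^2/q>z^2$.

Put $t=\lfloor\beta R^K/q\rfloor$. For large regular $R$ we have $t2^q\le KR^K\le M_K$. So we can choose $t$ disjoint groups, each containing $2^q$ odd connected patterns of size $K$.

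The stored embedding records which pattern $H$ has the largest $Y_H$ in each group. This takes $tq\le\beta R^K$ bits. The link function outputs 1 when the sum of the new node's statistics over the recorded patterns is positive. The fresh embedding can be taken to be the finite table of these decisions, so Lemma 3(b) applies.

Let $\Xi$ be the sum of the $t$ group maxima of $Z$. The limiting score is
$$\varepsilon\theta\,\Xi+\sqrt{t(1-\theta^2)}\,\zeta,$$
where $\zeta$ is an independent standard normal. The limiting accuracy is therefore
$$E\,\Phi\Big(\theta\,\Xi\big/\sqrt{t(1-\theta^2)}\Big).$$
As $R\to\infty$, $\Xi/t\to\lambda_q$ in probability and $t\theta^2\to\beta/q$. The accuracy thus tends to $\Phi(\lambda_q\sqrt{\beta/q})>a$.

Hence $b^*(R,a)\le\beta R^K$ for all large regular $R$. Letting $\beta$ decrease to $z^2/(2\ln2)$ completes the proof. ∎

## E Proof of Proposition 2

(a) Choose $t=\lfloor(N-1)/n\rfloor$ disjoint $n$-subsets of $[N-1]$, the first being $[n]$. Let $O_j$ consist of the latent positions and the induced graph on the $j$-th subset.

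Condition on $X_N=x$. The $O_j$ are independent, and by equivariance all pairs $(O_j,V)$ have the same law. Therefore
$$t\,I(V;O_1)\le I(V;O_1,\dots,O_t)\le b\ln2 .$$
By Pinsker's inequality, the law of $(O_1,V)$ is within total variation distance $\sqrt{b\ln2/(2t)}$ of the product of its marginals.

This product is the same for $x$ and $\tau x$. Indeed, $O_1$ is independent of $X_N$, and applying $\tau$ to all latent positions preserves the law of the attributed graph. The triangle inequality gives the claim.

(b) For the lower bound, include the extra feature in the latent position and average (a) over $x$ in block 1. Conditioning on $\sigma_1=1$ multiplies the distance by at most $1/p_1$. So accuracy $a$ forces $b=\Omega(R)$.

For the upper bound, split $[0,1]$ into $b$ equal bins. For each bin, a node of block 1 or 2 records the sign of the number of nodes of its own block in that bin minus the number from the isomorphic block. By Lemma 5, a structural embedding computes this with probability tending to one.

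By the multivariate central limit theorem, the normalized differences on the two graphs converge under $P_\varepsilon$ to $b$ independent Gaussian pairs with correlation $\varepsilon R^{-1/2}$. The products of their signs have mean $\frac{2\varepsilon}\pi\arcsin R^{-1/2}$. By Hoeffding's inequality, the sign of $\langle U,V\rangle$ has limiting error at most $\exp(-2b/(\pi^2R))$. So $b=O(R)$ suffices. ∎
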